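# A Short Proof of the Continuation Theorem for the Effective Energy Transformation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of Wu's theorem that a stationary point of a Gaussian-smoothed function can be traced back to the original function along the unique solution of an initial value problem. We assume that the Hessian of the function is Lipschitz continuous on $\mathbf R^n$, and that the smoothed Hessians have uniformly bounded inverses over $\mathbf R^n$ and over the whole range of smoothing. Both conditions are among Wu's hypotheses. We define the velocity of the curve by a linear equation involving only the Hessian. Two estimates make it Lipschitz continuous, and the chain rule shows that the resulting curve consists of stationary points. When the third derivatives in Wu's equation exist, one integration by parts puts our equation in his form. His boundedness and Lipschitz hypotheses on those derivatives are not needed. The anisotropic theorem follows under the corresponding assumptions.

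**Abbreviated title:** A Short Proof of the Continuation Theorem

**Key words:** continuation methods, Gaussian smoothing, stationary points, initial value problems

**AMS (MOS) subject classification:** 65H20, 90C26, 34A12

## 1 Introduction

The problem considered here is that of following a stationary point while smoothing is removed from a function. Let $\langle f\rangle_\lambda$ be the Gaussian average of $f:\mathbf R^n\to\mathbf R$ at width $\lambda$, and let $g=\nabla f$. Given a stationary point $x_0$ of $\langle f\rangle_{\lambda_0}$, we want a curve $x(\lambda)$, $0\le\lambda\le\lambda_0$, that starts there and is stationary for $\langle f\rangle_\lambda$ at every $\lambda$.

The main theorem of Wu [11, Theorem 3] provides such a curve under global regularity and nondegeneracy assumptions, recalled in Section 3. It also identifies the curve as the unique solution of

$$
x'=-\frac{\lambda}{2}\,\langle\nabla^2 f\rangle_\lambda^{-1}(x)\,\langle\Delta g\rangle_\lambda(x),\qquad x(\lambda_0)=x_0. \tag{1}
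$$

The proof rests on two lemmas stated without proof and two theorems that differentiate the Gaussian kernel, first in one variable and then in $n$. It then applies the implicit function theorem and the theory of ordinary differential equations. A journal version appeared as [12]. Our statement numbers and comparisons refer to the report [11].

Two known ideas shorten this argument. First, Gaussian smoothing solves the heat equation, a fact used in optimization in [2, 6, 8]. Jo [3] has recently studied branches of minimizers of nonsmooth functions in this setting, with local branches supplied by the implicit function theorem. Second, a curve of zeros can be constructed by solving its differential equation. This goes back to Davidenko [1]; see also [4, 7]. Together these ideas give the shortest earlier route that we know. That route still runs through $\Delta g$. One must justify the heat equation down to $\lambda=0$, move the Laplacian inside the average, and control (1) through hypotheses on third derivatives.

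In this paper we keep Davidenko's idea and take the third derivatives out of the construction. We write the average as an expectation over a fixed random vector, as in [2, 5], so that $\lambda=0$ needs no special treatment. The velocity of the curve then solves a linear equation in the Hessian alone, and its Lipschitz continuity can be read off from that equation. There is no differentiation of the kernel in $\lambda$, no passage to the limit $\lambda\to0$, and no implicit function theorem. The Laplacian appears only when the equation is rewritten as (1), by the Gaussian integration by parts associated with Stein [9]. These tools are all classical. Our contribution is their arrangement, and the observation that Wu's hypotheses on the Hessian already control the whole equation.

Section 2 describes the approach, and Section 3 contains the complete proof. Section 4, which is not needed for the main theorem, treats the anisotropic transformation. Section 5 discusses consequences and limitations.

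## 2 The Approach

We use the Euclidean norm and its operator norm, and write $g=\nabla f$, $H=\nabla^2f$ and $\Gamma=[0,\lambda_0]$. Derivatives at the ends of $\Gamma$ are one-sided. Let $Z$ be a random vector in $\mathbf R^n$ with density $\pi^{-n/2}e^{-\|z\|^2}$, so that $\mathbf EZ=0$ and $\mathbf E\|Z\|^2=n/2$.

**Definition 1** *The transformation of a scalar, vector or matrix function $\varphi$ is*

$$
\langle\varphi\rangle_\lambda(x)=\mathbf E\,\varphi(x+\lambda Z). \tag{2}
$$

For $\lambda>0$, the substitution $x'=x+\lambda z$ turns (2) into the integral in [11, Definition 1]. For $\lambda=0$ it gives $\varphi$ itself.

The idea is as follows. If $x$ moves with velocity $v$ as $\lambda$ varies, the sample point $x+\lambda Z$ moves with velocity $v+Z$. The averaged gradient should therefore stay constant exactly when

$$
\mathbf E\big[H(x+\lambda Z)\,(v+Z)\big]=0. \tag{3}
$$

We take (3) as the definition of $v$. With

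$$
A(\lambda,x)=\mathbf E\,H(x+\lambda Z),\qquad b(\lambda,x)=\mathbf E\big[H(x+\lambda Z)Z\big], \tag{4}
$$

it reads $Av+b=0$.

Beyond calculus and Lebesgue integration, we use only the Picard–Lindelöf theorem in its global form (see [10]):

> Let $I$ be a compact interval. Let $v:I\times\mathbf R^n\to\mathbf R^n$ be continuous, with $\|v(t,x)-v(t,y)\|\le K\|x-y\|$ for all $t,x,y$. Then for any $t_0\in I$ and $x_0\in\mathbf R^n$, the problem $x'=v(t,x)$, $x(t_0)=x_0$ has exactly one solution on $I$, and this solution is continuously differentiable.

## 3 Continuation

We work with the following assumptions.

**Assumption A** *The function $f$ is twice continuously differentiable, and $\|H(x)-H(y)\|\le L\|x-y\|$ for all $x,y\in\mathbf R^n$.*

**Assumption B** *For all $(\lambda,x)\in\Gamma\times\mathbf R^n$, the matrix $A(\lambda,x)=\langle H\rangle_\lambda(x)$ is invertible and $\|A(\lambda,x)^{-1}\|\le M$.*

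**Assumption C** *The derivatives $\partial_i^2g$, $i=1,\dots,n$, exist everywhere, so that $\Delta g=\sum_i\partial_i^2 g$ is defined.*

All three are contained in the hypotheses of [11, Theorem 3]. Assumption A combines the smoothness in Wu's Assumption 1 with the Lipschitz condition of his Assumption 3 at $\lambda=0$. Assumption B is the nondegeneracy condition of his Assumption 3, in the form spelled out in his inequality (54). Assumption C is the first clause of his Assumption 2, the rest of which we do not use.

Two short calculations prepare the proof.

**Lemma 1** *Under Assumption A, the function $F(\lambda,x)=\mathbf E\,g(x+\lambda Z)$ is continuously differentiable on $\mathbf R\times\mathbf R^n$, and*

$$
F=\nabla\langle f\rangle_\lambda,\qquad \partial_xF=A,\qquad \partial_\lambda F=b. \tag{5}
$$

**Proof:** Since $H$ is Lipschitz, $H$, $g$ and $f$ grow at most linearly, quadratically and cubically, respectively. The functions $f(x+\lambda z)$ and $g(x+\lambda z)$ and their first derivatives in $(\lambda,x)$ are continuous. For $(\lambda,x)$ in a bounded set, they are bounded by a constant times $1+\|z\|^3$, which has finite expectation. By dominated convergence we may differentiate under $\mathbf E$, and the resulting derivatives are continuous. $\square$

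**Lemma 2** *Under Assumptions A and C, for all $\lambda\ge0$ and all $x$,*

$$
b(\lambda,x)=\frac{\lambda}{2}\langle\Delta g\rangle_\lambda(x). \tag{6}
$$

**Proof:** The $i$th column $\partial_ig$ of $H$ is $L$-Lipschitz, so $\|\partial_i^2g\|\le L$. Fix all coordinates of $z$ except $s=z_i$, and put $u(s)=\partial_ig(x+\lambda z)$. Then $u$ is Lipschitz, hence absolutely continuous and of at most linear growth, and $u'(s)=\lambda\,\partial_i^2g(x+\lambda z)$. Integration by parts gives

$$
\int_{\mathbf R} s\,u(s)\,e^{-s^2}ds=\frac12\int_{\mathbf R} u'(s)\,e^{-s^2}ds .
$$

Averaging over the other coordinates, we obtain

$$
\mathbf E\big[Z_i\,\partial_ig(x+\lambda Z)\big]=\frac\lambda2\,\mathbf E\,\partial_i^2g(x+\lambda Z). \tag{7}
$$

Summing over $i$ yields (6). $\square$

We can now prove the main theorem.

**Theorem 1** *Let Assumptions A and B hold, let $v=-A^{-1}b$, and let $x_0$ be a stationary point of $\langle f\rangle_{\lambda_0}$. Then the problem*

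$$
x'=v(\lambda,x),\qquad x(\lambda_0)=x_0 \tag{8}
$$

*has exactly one solution on $\Gamma$. This solution is continuously differentiable, and $x(\lambda)$ is a stationary point of $\langle f\rangle_\lambda$ for every $\lambda\in\Gamma$. It is the only differentiable curve of such stationary points with $x(\lambda_0)=x_0$. If Assumption C also holds, then (8) is the problem (1).*

**Proof:** By Lemma 1 and Assumption B, $v$ is continuous. Since $\mathbf EZ=0$,

$$
\|v(\lambda,x)\|\le M\,\big\|\mathbf E\big[(H(x+\lambda Z)-H(x))Z\big]\big\|\le \tfrac n2 ML\lambda. \tag{9}
$$

Subtracting equation (3) at $y$ from equation (3) at $x$ gives

$$
A(\lambda,x)\big(v(\lambda,x)-v(\lambda,y)\big)=\mathbf E\big[\big(H(y+\lambda Z)-H(x+\lambda Z)\big)\big(v(\lambda,y)+Z\big)\big]. \tag{10}
$$

By (9) and (10), $v$ is Lipschitz in $x$ with constant $ML\big(\tfrac n2ML\lambda_0+\mathbf E\|Z\|\big)$. The Picard–Lindelöf theorem gives a unique solution of (8) on $\Gamma$, and it is continuously differentiable.

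Now let $x(\lambda)$ be any differentiable curve with $x(\lambda_0)=x_0$. By (5) and the chain rule,

$$
\frac{d}{d\lambda}F(\lambda,x(\lambda))=Ax'+b=A\,(x'-v). \tag{11}
$$

Since $F(\lambda_0,x_0)=0$ and $A$ is invertible, $F$ vanishes along the curve if and only if the curve solves (8). As $F=\nabla\langle f\rangle_\lambda$, this proves the assertions about stationary points. The last assertion is Lemma 2. $\square$

## 4 The Anisotropic Case

Wu states a version with one width for each coordinate and omits its proof [11, Theorem 8]. The argument above extends to it.

In this section $\lambda$ is a vector in the box $\Gamma=\prod_j[0,\lambda_{0j}]$, where all $\lambda_{0j}>0$. Put $\Lambda=\operatorname{diag}(\lambda)$ and $\langle\varphi\rangle_\Lambda(x)=\mathbf E\,\varphi(x+\Lambda Z)$. The proof of Lemma 1 shows that $F=\langle g\rangle_\Lambda=\nabla\langle f\rangle_\Lambda$ is continuously differentiable, with

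$$
\partial_xF=A=\langle H\rangle_\Lambda,\qquad \partial_\lambda F=B=\mathbf E\big[H(x+\Lambda Z)\operatorname{diag}(Z)\big]. \tag{12}
$$

We also use the standard parameter form of the Picard–Lindelöf theorem [10]. If the field is jointly continuous in $(t,x)$ and a parameter, and $K$ is independent of the parameter, then the solution depends continuously on the parameter.

**Theorem 2** *Let Assumption A hold, let Assumption B hold on the box $\Gamma$, and suppose $F(\lambda_0,x_0)=0$. Then exactly one differentiable function $x:\Gamma\to\mathbf R^n$ satisfies*

$$
x'=-A(\lambda,x)^{-1}B(\lambda,x),\qquad x(\lambda_0)=x_0, \tag{13}
$$

*and $x(\lambda)$ is a stationary point of $\langle f\rangle_\Lambda$ for every $\lambda\in\Gamma$. If Assumption C also holds, then $B=\frac12\langle\Psi g\rangle_\Lambda\Lambda$, where $(\Psi g)_{ij}=\partial_j^2g_i$, so that (13) is the transpose of Wu's equation (104).*

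**Proof:** For $\mu\in\Gamma$, put $\lambda(t)=\lambda_0+t(\mu-\lambda_0)$, $0\le t\le1$, and $D=\operatorname{diag}(\mu-\lambda_0)$. On this segment, (13) becomes $y'=w(t,y)$, $y(0)=x_0$, where $w$ is defined by

$$
\mathbf E\big[H(y+\Lambda(t)Z)\,(w+DZ)\big]=0. \tag{14}
$$

Let $r=\max_j\lambda_{0j}$, so that $\|\Lambda(t)\|\le r$ and $\|D\|\le r$. As in (9) and (10), $\|w\|\le\frac n2MLr^2$, and $w$ is Lipschitz in $y$ with constant $ML\big(\frac n2MLr^2+r\,\mathbf E\|Z\|\big)$. Hence there is a unique solution $y_\mu$, and it depends continuously on $\mu$. As in (11), $F(\lambda(t),y_\mu(t))=0$ for all $t$.

Every solution of (13) must satisfy $x(\mu)=y_\mu(1)$, which proves uniqueness. Conversely, this formula defines a continuous function with $x(\lambda_0)=x_0$ and $F(\mu,x(\mu))=0$. For $\lambda,\mu\in\Gamma$, integrate the derivative of $F$ along the segment from $(\lambda,x(\lambda))$ to $(\mu,x(\mu))$. This gives

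$$
0=\bar A\,\big(x(\mu)-x(\lambda)\big)+\bar B\,(\mu-\lambda), \tag{15}
$$

where $\bar A$ and $\bar B$ are the means of $A$ and $B$ on that segment. As $\mu\to\lambda$, they tend to the values of $A$ and $B$ at $(\lambda,x(\lambda))$. Thus $x(\mu)-x(\lambda)=-A^{-1}B(\mu-\lambda)+o(\|\mu-\lambda\|)$, which is (13).

Finally, the integration by parts that gave (7) shows that the $j$th column of $B$ is $\frac{\lambda_j}{2}\langle\partial_j^2g\rangle_\Lambda$. $\square$

## 5 Concluding Remarks

We have proved Wu's continuation theorem from a subset of its hypotheses. The argument consists of the estimates (9) and (10), the chain rule (11), and the integration by parts (7). It has three further consequences in the isotropic case.

1. Under Assumptions A and B, integrating (9) gives $\|x(0)-x_0\|\le \frac n4ML\lambda_0^2$. This bounds the distance between the smoothed solution and the original one.

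2. The curve exists for functions outside Wu's hypotheses. For example, $f(x)=x^2-x+|x|^3$ satisfies Assumptions A and B with $L=6$ and $M=1/2$, but has no third derivative at $0$.

3. Only Lemma 2 uses the Gaussian form of the density. Theorem 1, without its last sentence, holds for any $Z$ with mean zero and finite third moment, provided Assumption A holds and Assumption B holds for that $Z$. One replaces $n/2$ by $\mathbf E\|Z\|^2$ in the estimates.

The theorem keeps a limitation of the original. By Hadamard's theorem, a continuously differentiable map of $\mathbf R^n$ into itself whose Jacobian has a uniformly bounded inverse is a bijection (see [7]). Assumptions A and B therefore force each $\langle f\rangle_\lambda$ to have exactly one stationary point. We did not use this fact, but it shows that neither Wu's theorem nor ours covers energies with several local minimizers.
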